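# How Often Smoothing and Over-Relaxation Can Reverse the Greedy Policy of Second Order Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized second order value iteration (G-SOVI) solves a discounted Markov Decision Process (MDP) by applying Newton's method to a smoothed, over-relaxed Bellman equation. The error bound for its limit improves as the smoothing parameter $N$ or the relaxation parameter $w$ grows. In this work, we determine how badly this monotonicity can fail for the greedy policy. Let $\Lambda=\gamma\log|A|/(1-\gamma)$. An action with optimality gap $\Delta$ is ranked below an optimal action once $wN>\Lambda/\Delta$. We prove that, within a factor $R$ of this threshold, the ranking can be reversed $R^{(1/2+o(1))\Lambda}$ times as $\gamma\to1$, and no more often, whatever the number of states. The lower bound is attained on MDPs of polynomial size by varying only $w$ within its admissible range. For every discount factor, we also construct two-action MDPs whose greedy policy passes between optimal and suboptimal $2^{|S|-3}$ times, and deterministic MDPs with exponentially many reversals.

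## I. Introduction

A discounted MDP is usually solved in two stages. One first computes Q-values, and then reads off a policy by choosing a maximizing action in each state. Newton's method is attractive for the first stage, but its classical theory needs a differentiable equation. Kamanchi, Diddigi and Bhatnagar [1] therefore replace the maximum by a log-sum-exp function with parameter $N$, and over-relax the equation with a parameter $w$. Their method, G-SOVI, converges globally and quadratically. They bound the error of its limit by a quantity that decreases in both $N$ and $w$, and their experiments show the same trend.

We ask how far this guarantee can be extended to the second stage. If some $N$ and $w$ produce an optimal action, do larger values produce it too? If not, how many times can the answer change?

Let $\gamma$ be the discount factor, let $K$ be the number of actions, and put
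$$\Lambda=\frac{\gamma\log K}{1-\gamma}.$$
The greedy policy depends on the two parameters only through $\beta=wN$. The error bound places an action of gap $\Delta$ below an optimal action when $\beta>\Lambda/\Delta$. Let $\Phi(\gamma,K,R)$ be the largest number of times, over all finite MDPs, that the order of two such actions can be reversed on $\beta\ge\Lambda/(R\Delta)$. We prove that
$$\Phi(\gamma,K,R)=R^{(1/2+o(1))\Lambda}\qquad\text{as }\gamma\to1, \tag{1}$$
uniformly over $K\ge2$ and over $R>1$ bounded away from $1$. Thus there is no reversal above the threshold, but within one percent of it the number of reversals can already be exponential in $1/(1-\gamma)$.

## II. Related Work and Our Contributions

G-SOVI combines the over-relaxation of Reetz [2] with Newton's method for the smoothed Bellman equation, described by Rust [3]. In [4], the latter is identified with regularized policy iteration and a dimension-free quadratic rate is proved. Value errors due to regularization are bounded in [5]. Müller and Cayci [6] obtain sharp exponential rates for the randomized softmax policy as the regularization vanishes. These results concern the size of an error. We are not aware of an earlier upper or lower bound on the number of reversals of the greedy action.

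The closest results concern other parametric problems. Regularization paths can have exponentially many pieces for support vector machines [7] and for the Lasso [8]. The central path of a linear program can have exponential total curvature [9]. In contrast, shortest paths in an $n$-vertex acyclic graph, with costs affine in one parameter, have $n^{\Theta(\log n)}$ breakpoints in the worst case [10], [11]. These bounds are expressed in the size of the instance, whereas (1) does not involve the number of states.

We borrow three ideas. The fact that relaxation rescales the temperature is known for conservative and Munchausen value iteration [12], [13], whose operator is a damped form of that in [1]. Producing many roots by composing a folding map is classical in algebraic complexity [14] and in the study of deep networks [15]. Proving holomorphy through a complex region that is invariant under a recursion is a standard method for partition functions; see [16].

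Our contributions are the following.

- We construct MDPs of polynomial size that attain (1). Every reversal changes the return of the greedy policy by at least a fixed fraction of $\Delta$ (Theorem 1).
- We show that the smoothed Q-values of every MDP are holomorphic in $\beta$ on a sector of half-angle $(\pi-o(1))/\Lambda$. This gives the matching upper bound, including the constant $1/2$ (Theorem 2).
- For every discount factor, we give small two-action examples, stochastic and deterministic, with exponentially many reversals (Theorems 3 and 4).

## III. Background and Preliminaries

Let $(S,A,p,r,\gamma)$ be a finite MDP with $|A|=K\ge2$, $0<\gamma<1$ and expected rewards $r(s,a)$. We write $V^*,Q^*$ for the optimal values and $V^\mu$ for the unsmoothed value of a deterministic policy $\mu$. Put
$$(PV)(s,a)=\sum_jp(j|s,a)V(j),\qquad g_N(x)=\frac1N\log\sum_ae^{Nx_a}.$$
The function $g_N$ is applied to a Q-vector state by state. The operator of [1] is
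$$UQ(s,a)=w\big(r+\gamma Pg_N(Q)\big)(s,a)+(1-w)\,g_N(Q(s,\cdot)),$$
where
$$0<w\le w^*=\frac1{1-\gamma\min_{s,a}p(s|s,a)}.$$
It is a max-norm contraction, and Newton's method for $Q=UQ$ converges to its fixed point $Q'$ from every initial point [1, Lemma 2 and Theorem 2]. An action is *greedy* at $s$ if it maximizes $Q'(s,\cdot)$.

For $\beta>0$, let $q_\beta$ be the unique solution of $q=r+\gamma Pg_\beta(q)$, and let $V_\beta=g_\beta(q_\beta)$. The first part of the next lemma is the rescaling in [12], [13]. The second is a standard one-sided form of [1, Lemma 3].

**Lemma 1.** *With $\beta=wN$, we have $Q'(s,a)=wq_\beta(s,a)+(1-w)V_\beta(s)$. Moreover, $0\le q_\beta-Q^*\le\Lambda/\beta$.*

*Proof:* We have $g_N(wx+c\mathbf 1)=wg_\beta(x)+c$. Hence $g_N$ maps the proposed expression to $V_\beta$, and so $U$ fixes that expression. Next, $\max\le g_\beta\le\max+(\log K)/\beta$ and $\gamma(\Lambda+\log K)=\Lambda$. The contraction defining $q_\beta$ therefore preserves the box $Q^*\le q\le Q^*+\Lambda/\beta$. ∎

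Fix a state $s$, an optimal action $a$, and an action $b$ with $\Delta=Q^*(s,a)-Q^*(s,b)>0$. Define
$$f(\beta)=q_\beta(s,a)-q_\beta(s,b),\qquad \beta_*=\Lambda/\Delta .$$
G-SOVI ranks $a$ and $b$ by the sign of $f(wN)$, and Lemma 1 gives
$$\beta f(\beta)\ge\Delta(\beta-\beta_*). \tag{2}$$
There are *$D$ reversals* in an interval if $f$ takes nonzero values of alternating sign at $D+1$ increasing points of it. Thus $\Phi(\gamma,K,R)$ is the supremum of the number of reversals in $[\beta_*/R,\infty)$.

The following lemma allows us to build examples near $\beta=1$, with fewer than $K$ actions at some states, and without regard to $w^*$.

**Lemma 2.**

1. *Fill up each action set to size $K$ with copies of an existing action whose reward is lowered by $M>0$. The copies are never greedy or optimal. The original unsmoothed values do not change, and for each $\beta$ the change in $q_\beta$ tends to zero as $M\to\infty$.*
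2. *Let $0<p_0<1$, and take an MDP with kernel $\tilde p$ and discount factor $\tilde\gamma=\gamma(1-p_0)/(1-\gamma p_0)$. Replace these by $p_0\mathbf 1_{j=s}+(1-p_0)\tilde p(j|s,a)$ and $\gamma$. Then $V_\beta,V^*,V^\mu$ are divided by $1-\gamma p_0$, and differences of Q-values within a state do not change. Also $\tilde\Lambda=(1-p_0)\Lambda$ and $w^*\ge1/(1-\gamma p_0)$.*
3. *Multiplying all rewards by $c>0$ replaces $f(\beta)$ by $cf(c\beta)$ and $\Delta$ by $c\Delta$.*

*Proof:* In part 1, the copies increase $g_\beta$ by at most $Ke^{-\beta M}/\beta$, and the claim follows by contraction. In part 2, put $V=\tilde V/(1-\gamma p_0)$. Then
$$(r+\gamma PV)(s,a)=\gamma p_0V(s)+(r+\tilde\gamma\tilde P\tilde V)(s,a).$$
Applying $g_\beta$, the maximum, or evaluation at $\mu(s)$ verifies the corresponding Bellman equation. The remaining claims follow by substitution. ∎

In particular, finitely many reversals in
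$$I_\delta=[1-\delta,1+\delta]$$
can be moved into $(N,w^*N)$ for any prescribed $N$, provided that $(1+\delta)/(1-\delta)<1/(1-\gamma p_0)$.

## IV. Proposed Construction

We shall make $\beta f(\beta)$ a sum of two kinds of terms. Terms of the first kind are extremely flat at $\beta=1$ but carry a large difference in unsmoothed value. A term of the second kind oscillates near $\beta=1$ and decides the sign there.

Write $u(j)=\beta V_\beta(j)$ and $\operatorname{sp}(x)=\log(1+e^x)$. Start with two absorbing states of zero reward: $o$ with one action, and $e$ with $K$ identical actions. Then $u(o)=0$ and $u(e)=\Lambda/\gamma$. Each further state will lead only to earlier states, so adding it changes no earlier value.

A *signal* is a formal expression
$$X=\lambda_0\beta+\sum_{j\in S}\lambda_ju(j),\qquad\sum_{j\in S}\lambda_j=0.$$
It defines a function $X(\beta)$. Its *weight* and its *slopes* are
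$$\|X\|=\frac12\sum_{j\in S}|\lambda_j|,\qquad \sigma^*(X)=\lambda_0+\sum_{j\in S}\lambda_jV^*(j),\qquad \sigma^\mu(X)=\lambda_0+\sum_{j\in S}\lambda_jV^\mu(j).$$
The weight is a seminorm and the slopes are linear. A constant $c$ is represented by the signal $(\gamma c/\Lambda)(u(e)-u(o))$, which has weight $\gamma|c|/\Lambda$ and zero slopes.

**Lemma 3.** *If $\|X\|\le\gamma$, one can add a two-action state $s$, called the gate of $X$, such that*
$$\beta\big(q_\beta(s,1)-q_\beta(s,2)\big)=X(\beta).$$
*The corresponding differences of $Q^*$ and of $r+\gamma PV^\mu$ are $\sigma^*(X)$ and $\sigma^\mu(X)$. The function $\operatorname{sp}(X)$ is then a signal of weight $1$, with*
$$\sigma^*(\operatorname{sp}X)=\sigma^*(X)^+,\qquad \sigma^\mu(\operatorname{sp}X)=\mathbf 1_{\mu(s)=1}\,\sigma^\mu(X).$$

*Proof:* Action 1 earns $\lambda_0$ and moves to $j$ with probability $\lambda_j^+/\gamma$. Action 2 earns $0$ and moves to $j$ with probability $\lambda_j^-/\gamma$. Both send the remaining probability to $o$. This gives the three differences. The smoothed Bellman equation at $s$ reads
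$$\operatorname{sp}(X)=u(s)-\sum_j\lambda_j^-u(j)-(1-\|X\|)u(o). \tag{3}$$
The right side is a signal of weight $1$. Its slopes follow from the Bellman equations for $V^*(s)$ and $V^\mu(s)$. ∎

We next build the flat terms. Let $T_k$ be the Chebyshev polynomial, $T_k(\cos y)=\cos ky$. For even $k$, let $t_1,\dots,t_k$ be its roots, all of which are nonzero. Let $L_1,\dots,L_k$ be the associated Lagrange basis polynomials. For $-1<t<1$, put
$$c(t)=\log\frac{1+t}{1-t},\qquad a_j(t)=\frac{1-t}{1-t_j}L_j(t),$$
$$E_t(x)=\operatorname{sp}(x-c(t))-\sum_{j=1}^ka_j(t)\operatorname{sp}(x-c(t_j))-a_0(t),$$
where $a_0(t)$ is chosen so that $E_t(0)=0$.

**Lemma 4.** *We have $E_t(x)=O(x^{k+1})$ as $x\to0$, and*
$$1-\sum_{j=1}^ka_j(t)=T_k(t),\qquad \sum_{j=1}^k|a_j(t)|\le2k^2(1-t),\qquad |c(t_j)|\le\log(2k^2).$$
*For $t\ge0$, also $|a_0(t)|\le\log2+2k^2(1-t)\log(2k^2)$.*

*Proof:* With $y=\tanh(x/2)$,
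$$\operatorname{sp}'(x-c(t))=\frac{(1+y)(1-t)}{2(1-ty)}.$$
Consequently
$$E_t'(x)=\frac{(1+y)(1-t)}2\sum_{n\ge0}y^n\Big(t^n-\sum_jL_j(t)t_j^n\Big).$$
The terms with $n<k$ vanish, which proves the first claim.

The polynomial $1-\sum_{j\ge1}a_j(t)$ has degree at most $k$, vanishes at every $t_j$, and equals $1$ at $t=1$. Hence it is $T_k$.

Discrete orthogonality of cosines gives
$$L_j(t)=\frac1k\Big(1+2\sum_{n=1}^{k-1}T_n(t_j)T_n(t)\Big),$$
so $|L_j(t)|\le2$. Also $\sum_j(1-t_j)^{-1}=T_k'(1)/T_k(1)=k^2$. These two facts bound $\sum_{j\ge1}|a_j(t)|$. By symmetry of the roots, the second also gives $1\pm t_j\ge k^{-2}$. The last two bounds follow from this and from $\operatorname{sp}(-c(t))=\log(2/(1+t))$. ∎

**Remark 1.** When $1-t$ is somewhat smaller than $k^{-2}$, the first term of $E_t$ carries nearly all the weight. Offsets of about $2\log k$ then suffice to make $E_t$ vanish to order $k$. This is the source of the exponent $1/2$ in the lower bound.

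The oscillating term comes from repeated squaring.

**Lemma 5.** *Let $\psi(x)=\kappa x^2+O(x^3)$ as $x\to0$, with $\kappa>0$. Let $z_0(1)=0$ and $A_0=z_0'(1)>0$. Define*
$$A_{l+1}=\kappa A_l^2/2,\qquad z_{l+1}(\beta)=\psi(z_l(\beta))-A_{l+1}\delta^{2^{l+1}}\beta. \tag{4}$$
*Then, for each $l$, $\delta^{-2^l}z_l(1+\delta y)\to A_lT_{2^l}(y)$ uniformly on $[-1,1]$ as $\delta\to0$.*

*Proof:* The case $l=0$ is differentiability at $1$. If the claim holds for $l$, the limit for $l+1$ is
$$\kappa A_l^2T_{2^l}^2-A_{l+1}=A_{l+1}(2T_{2^l}^2-1)=A_{l+1}T_{2^{l+1}}.\qquad∎$$

To realize (4) in an MDP, take $Z_0=\Lambda(\beta-1)/2$ and
$$\psi(x)=\omega\big[\operatorname{sp}(x+\Lambda/2)-\operatorname{sp}(\Lambda/2)-\operatorname{sp}'(\Lambda/2)\,x\big],\qquad \omega=\frac{\gamma}{4+2\operatorname{sp}(\Lambda/2)/\Lambda}.$$
We have $\|Z_0\|=\gamma/2$. If $\|Z\|\le\gamma/2$, then $Z+\Lambda/2$ has a gate and $\|\psi(Z)\|\le\gamma/2$. Thus (4) defines signals $Z_1,\dots,Z_n$ of weight at most $\gamma/2$, using $n$ gates.

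**Lemma 6.** *Fix $n$, and let $\delta$ be sufficiently small. At each of these gates, action 1 is the only optimal action and, for $\beta\in I_\delta$, the only greedy action. Every policy $\mu$ that takes these actions satisfies $\sigma^\mu(Z_n)=\sigma^*(Z_n)>0$.*

*Proof:* We have $\sigma^*(Z_0)=\Lambda/2$. If $\sigma^*(Z_l)>0$, Lemma 3 gives
$$\sigma^*(Z_{l+1})=\omega\big(1-\operatorname{sp}'(\Lambda/2)\big)\sigma^*(Z_l)-O(\delta^2).$$
So each slope has a positive limit as $\delta\to0$, and action 1 is uniquely optimal. The slopes $\sigma^\mu(Z_l)$ obey the same recursion. Finally, $Z_l\to0$ uniformly on $I_\delta$ by Lemma 5, so $Z_l+\Lambda/2>0$ there. ∎

> **Construction 1.**
>
> **Input:** an even integer $k$, an integer $m\ge1$, and numbers $B,t,\tau,\eta,\delta\in(0,1)$.
>
> 1. Set $X_0=Y_0=B\Lambda(\beta-1)$.
> 2. For $0\le l<m$, add the gates needed to form
> $$X_{l+1}=B\,E_t(X_l),\qquad Y_{l+1}=B\,\big(E_{-\tau}(Y_l)-E_\tau(Y_l)\big).$$
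> The two terms of $Y_{l+1}$ share the gates of $Y_l-c(t_j)$.
> 3. Build $Z_n$ with $n=\lfloor\log_2k^m\rfloor$.
> 4. Add the gate $s$ of $X=(1-2\eta)X_m+\eta Y_m+\eta Z_n$.
>
> **Output:** an MDP with $m(2k+3)+n+3$ states.

Here $X_m$ supplies the optimality gap, $Y_m$ makes each reversal affect the return of the greedy policy, and $Z_n$ supplies the reversals. The weight conditions are checked in the next section.

## V. Reversal Analysis

We first prove the lower bound in (1).

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there are $\gamma_0<1$ and $c_0,C>0$ with the following property. Let $\gamma_0\le\gamma<1$, $K\ge2$, $R\ge1+\varepsilon$ and $N>0$. There is an MDP with $K$ actions and at most $(K/(1-\gamma))^C\log R$ states, with a state $s$ that has an optimal action $a$ and an action $b$ of gap $\Delta>0$. There are also parameters*
$$1<w_0<\dots<w_D<w^*,\qquad D\ge R^{(1/2-\varepsilon)\Lambda},\qquad w_0N\ge\frac{\Lambda}{R\Delta},$$
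*along which the unique greedy action at $s$ alternates between $a$ and $b$. The greedy actions at all other states stay fixed. Each alternation changes the return of the greedy policy from $s$ by at least $c_0\Delta$.*

*Proof:* We first obtain the reversals in an arbitrarily small $I_\delta$, allowing fewer than $K$ actions at a state.

*Step 1: parameters.* Choose $\eta=\eta(\varepsilon)\in(0,1/4)$ such that
$$\frac{\log((1-3\eta)R)}{2+5\eta}\ge\frac{1-\varepsilon}2\log R\quad\text{for all }R\ge1+\varepsilon.$$
Put
$$k=2\big\lceil(K\Lambda)^{1/\eta}\big\rceil,\qquad \nu=\frac{\log k}\Lambda,\qquad t=1-\frac1{k^2\Lambda},\qquad B=\gamma\big(1-(2+2\eta)\nu\big).$$
As $\gamma\to1$, we have $\Lambda\to\infty$ and $\nu\to0$ uniformly in $K$, because $(\log K)/\Lambda=(1-\gamma)/\gamma$. By the choice of $\gamma_0$, we may therefore assume that $\Lambda$ is large and $\nu$ is small in terms of $\varepsilon$. Since $\log(K\Lambda)\le\eta\log k$,
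$$1-\gamma\le\eta\nu,\qquad 3/\Lambda\le\eta\nu,\qquad \log(2k^2\Lambda)\le(2+\eta)\log k. \tag{5}$$

Let $m$ be the largest integer with
$$e^{(2+5\eta)\nu(m+1)}\le(1-3\eta)R. \tag{6}$$
Then $m\nu\ge\frac{1-\varepsilon}2\log R-2\nu$. Once $3\nu\le\frac\varepsilon2\log(1+\varepsilon)$, we have $m\ge1$ and
$$D:=2^n\ge\tfrac12k^m=\tfrac12e^{m\nu\Lambda}\ge R^{(1/2-\varepsilon)\Lambda}.$$
The number of states is $O(km)=O(k\Lambda\log R)$, which has the stated form.

*Step 2: the gates exist.* By Lemma 4 and (5), the constants $c(t)$ and $c(t_j)$ have weight at most $\gamma(2+\eta)\nu$. The same holds for $c(\pm\tau)$ when $\tau$ is small. It therefore suffices to show that
$$\|X_l\|,\ \|Y_l\|\le\gamma\big(1-(2+\eta)\nu\big). \tag{7}$$
This holds for $l=0$, where both weights equal $\gamma B$. Lemma 4 gives $\sum_{j\ge1}|a_j(t)|\le2/\Lambda$ and $|a_0(t)|\le\log2+6\nu\le1$. Hence
$$\|X_{l+1}\|\le B(1+3/\Lambda)\le B(1+\eta\nu),$$
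which implies (7) for $X_{l+1}$.

As $\tau\to0$, each difference $a_j(-\tau)-a_j(\tau)$, including $j=0$, tends to zero. By (3), the signal $\operatorname{sp}(Y_l+c(\tau))-\operatorname{sp}(Y_l-c(\tau))$ is the difference of the values $u$ of two gates, plus a signal of weight $O(\tau)$. Thus $\|Y_{l+1}\|\le B(1+o(1))$, and (7) holds for small $\tau$. Finally $\|X\|\le\gamma$, so the gate $s$ exists.

*Step 3: the gap.* Put $H=B^{m+1}\Lambda$. Lemmas 3 and 4 give
$$\sigma^*(X_{l+1})=B\,T_k(t)\,\sigma^*(X_l)^+,\qquad \sigma^*(Y_{l+1})=B\big(T_k(-\tau)-T_k(\tau)\big)\sigma^*(Y_l)^+ .$$
The second expression is zero because $k$ is even. Since $1-2/\Lambda\le T_k(t)\le1$, we obtain
$$\Delta:=\sigma^*(X)=(1-2\eta)HT_k(t)^m+\eta\,\sigma^*(Z_n). \tag{8}$$
By (5),
$$B\ge BT_k(t)\ge1-(2+4\eta)\nu\ge e^{-(2+5\eta)\nu}.$$
Together with (6) and Lemma 6, this gives, for small $\delta$,
$$\Delta\ge\frac{1-2\eta}{1-3\eta}\cdot\frac\Lambda R.$$
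So action 1 is optimal at $s$, and $I_\delta$ lies above $\Lambda/(R\Delta)$ for small $\delta$.

*Step 4: the return.* The signals $X_l,Y_l$ vanish at $\beta=1$ and do not depend on $\delta$. All offsets used at their gates are nonzero. For fixed $\tau$ and small $\delta$, the greedy action at each of these gates is therefore constant on $I_\delta$. It is action 1 exactly when the subtracted offset is negative. Let $\mu$ take these actions and those of Lemma 6. By Lemma 3,
$$|\sigma^\mu(X_m)|\le(2/\Lambda)^mH\le\eta H/4,\qquad \sigma^\mu(Y_m)\to H\quad\text{as }\tau\to0.$$
Fix $\tau$ so that Step 2 applies and $\sigma^\mu(Y_m)\ge3H/4$. Using Lemma 6 and (8),
$$\sigma^\mu(X)\ge\eta H/2+\eta\,\sigma^*(Z_n)\ge\eta\Delta/2.$$
Since $s$ is never revisited, $\sigma^\mu(X)$ is the difference in return between its two actions.

*Step 5: the reversals.* By Lemma 4, $X_m$ and $Y_m$ vanish at $\beta=1$ to order at least $(k+1)^m>D$. Lemma 5 now gives
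$$\delta^{-D}X(1+\delta y)\to\eta A_nT_D(y)\quad\text{uniformly on }[-1,1].$$
For small $\delta$, the sign of $X$ thus alternates at the points
$$\beta_j=1-\delta\cos(j\pi/D),\qquad 0\le j\le D. \tag{9}$$

*Step 6: admissible relaxation.* Choose $p_0=p_0(\varepsilon)>0$ so that, for all $R\ge1+\varepsilon$, the number $\tilde R=(1-p_0)R$ satisfies
$$\tilde R\ge1+\varepsilon/2,\qquad (1-p_0)\frac{1-\varepsilon}2\log\tilde R\ge\Big(\frac12-\varepsilon\Big)\log R.$$
Carry out Steps 1–5 with $\varepsilon/2$, $\tilde R$ and the discount factor $\tilde\gamma$ of Lemma 2, which tends to $1$ with $\gamma$. Note that $\tilde\Lambda/\tilde R=\Lambda/R$.

Now apply the three parts of Lemma 2. Take $M$ large enough to preserve the finitely many strict comparisons at the points (9), and scale the rewards to move these points into $(N,w^*N)$. ∎

We turn to the upper bound. The next lemma controls one application of log-sum-exp at a complex parameter. We use the principal argument and logarithm.

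**Lemma 7.** *For each $\rho\in(0,\pi)$ there are $h_0,C>0$ with the following property. Let $\theta\ge0$ and $h=\theta\log K\le h_0$. Let $v$ be a positive probability vector of length $K$, let $\varphi_a\in[0,\rho]$, and put*
$$W=\sum_av_a\exp\big(\mathrm i(\varphi_a-\theta\log v_a)\big).$$
*Then $W\notin(-\infty,0]$, $\ 1/C\le|W|\le1$, and*
$$-Ch^2\le\arg W+\theta\log|W|\le\rho+h+Ch^2.$$

*Proof:* All implied constants depend only on $\rho$. Put $\rho'=(\rho+\pi)/2$. Let $W_1$ be obtained from $W$ by deleting the phase term $-\theta\log v_a$ whenever it exceeds $\rho'-\rho$. If $\theta=0$, nothing is deleted. Otherwise the affected actions have total mass at most
$$Ke^{-(\rho'-\rho)/\theta}=e^{-(\rho'-\rho-h)/\theta}=O(h^2),$$
since $\theta\le h/\log2$ and $h_0$ is small.

The point $W_1$ lies in the convex hull of the arc $\{e^{\mathrm iy}:0\le y\le\rho'\}$. This hull is compact and disjoint from $(-\infty,0]$. The first two claims follow, as does $\log W=\log W_1+O(h^2)$.

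Write $y=\arg W_1\in[0,\rho']$. Membership of the hull gives $|W_1|\cos(y-\rho'/2)\ge\cos(\rho'/2)$. The function $\log\cos$ has Lipschitz constant $\tan(\rho'/2)$ on $[-\rho'/2,\rho'/2]$, so
$$\log|W_1|\ge-y\tan(\rho'/2).$$
Hence $y+\theta\log|W_1|\ge0$ for small $h_0$. This proves the lower bound.

For the upper bound, let $h'=\arcsin h$, and take $h_0$ so small that $\rho+2h'\le\pi$. Then
$$\sin(x-h')\le x^+-h\qquad\text{for all }x\ge-\rho.$$
For $x\le0$ this holds because $x-h'\in[-\pi+h',-h']$. For $x>0$ it holds because sine is $1$-Lipschitz. Apply it to $x=\varphi_a-\theta\log v_a-\rho$ and average with weights $v_a$. As the entropy of $v$ is at most $\log K$,
$$\operatorname{Im}\big(e^{-\mathrm i(\rho+h')}W\big)\le\theta\log K-h=0.$$
Since $\arg W<\pi$, this forces $\arg W\le\rho+h'$. Finally, $\log|W|\le0$ and $h'=h+O(h^2)$. ∎

**Lemma 8.** *For each $\eta\in(0,1/2)$ there are $\gamma_0<1$ and $C'$ such that, for every MDP with $\gamma\ge\gamma_0$, the function $q_\beta$ extends holomorphically to the sector*
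$$\Sigma=\Big\{\beta\in\mathbb C:\ |\operatorname{Im}\beta|<\frac{\pi-3\eta}{\Lambda}\operatorname{Re}\beta\Big\}$$
*and satisfies $\|q_\beta-Q^*\|_\infty\le C'\Lambda/|\beta|$ there.*

*Proof:* Take $h_0,C$ from Lemma 7 with $\rho=\pi-\eta$, and put $C_1=1+\log_2C$. Write points in the lower half of $\Sigma$ as $\beta=x(1-\mathrm i\theta)$, with $x>0$ and $\theta\ge0$. Then $h=\theta\log K$ satisfies
$$\gamma h\le(\pi-3\eta)(1-\gamma). \tag{10}$$
We may therefore choose $\gamma_0$, depending only on $\eta$, so that
$$h\le h_0,\qquad \gamma Ch^2\le\eta(1-\gamma),\qquad \Lambda\ge\pi. \tag{11}$$

Consider value iteration from $q^0=Q^*$:
$$\beta q^{n+1}=\beta r+\gamma P\log\mathcal Z^n,\qquad \mathcal Z^n(j)=\sum_be^{\beta q^n(j,b)}.$$
We show by induction that $q^n$ is holomorphic on $\Sigma$ and real on $(0,\infty)$. We also show that, on the lower half of $\Sigma$, the real vectors defined by $\beta q^n=(1-\mathrm i\theta)\xi^n+\mathrm i\varphi^n$ satisfy
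$$-\eta\le\varphi^n\le\pi-2\eta,\qquad \|\xi^n-xQ^*\|_\infty\le C_1\Lambda. \tag{12}$$
For $n=0$, we have $\varphi^0=0$ and $\xi^0=xQ^*$.

Assume the claims for $n$ and fix a state $j$. Put $G=\log\sum_be^{\xi^n(j,b)}$ and $v_b=e^{\xi^n(j,b)-G}$. Then
$$\mathcal Z^n(j)=e^{(1-\mathrm i\theta)G-\mathrm i\eta}\,W,$$
where $W$ is as in Lemma 7 with phases $\varphi^n(j,b)+\eta\in[0,\rho]$. Hence $\mathcal Z^n(j)$ has no zero in the lower half of $\Sigma$, and by reflection none in $\Sigma$. As $\Sigma$ is simply connected, $\mathcal Z^n(j)$ has a holomorphic logarithm that is real on $(0,\infty)$. On the lower half, this logarithm equals
$$(1-\mathrm i\theta)\big(G+\log|W|\big)+\mathrm i\big(\arg W+\theta\log|W|-\eta\big),$$
because both are continuous logarithms of $\mathcal Z^n(j)$ and they agree on the real axis.

The term $\beta r=(1-\mathrm i\theta)xr$ does not contribute to $\varphi^{n+1}$. Lemma 7 thus gives
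$$-\gamma(\eta+Ch^2)\le\varphi^{n+1}\le\gamma(\pi-2\eta+h+Ch^2).$$
By (10) and (11), the first part of (12) is preserved. Also, $G+\log|W|$ differs from $\max_b\xi^n(j,b)$ by at most $C_1\log K$. Comparing with the Bellman equation for $Q^*$,
$$\|\xi^{n+1}-xQ^*\|_\infty\le\gamma C_1(\Lambda+\log K)=C_1\Lambda.$$
This completes the induction.

Since $\theta\le1$ and $\Lambda\ge\pi$, (12) gives $|\beta|\,\|q^n-Q^*\|_\infty\le(2C_1+1)\Lambda$ on $\Sigma$. The sequence $q^n$ is thus locally bounded, and it converges to $q_\beta$ for real $\beta>0$. By Vitali's theorem it converges on $\Sigma$ to a holomorphic function satisfying the same bound. ∎

**Theorem 2.** *For every $\varepsilon>0$ there is $\gamma_0<1$ such that, for every finite MDP with $\gamma\ge\gamma_0$ and every $R\ge1+\varepsilon$, the function $f$ has at most $R^{(1/2+\varepsilon)\Lambda}$ zeros in $[\beta_*/R,\infty)$.*

*Proof:* Apply Lemma 8 with a small $\eta$, to be chosen below, and put
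$$F(\beta)=\frac{\beta f(\beta)}{\Delta(\beta+\beta_*)}.$$
On $\Sigma$ we have $|\beta f(\beta)|\le\Delta(|\beta|+2C'\beta_*)$ and $|\beta+\beta_*|\ge\max(|\beta|,\beta_*)$. Hence $|F|\le1+2C'$. At $\bar\beta=(1+\eta)\beta_*$, inequality (2) gives $F(\bar\beta)\ge\eta/3$.

Let $\alpha$ be the half-angle of $\Sigma$, and let $\chi=\pi/(2\alpha)$. For $\gamma_0$ close to $1$, we have $\alpha\ge(\pi-4\eta)/\Lambda$. The map
$$\zeta(\beta)=\frac{(\beta/\bar\beta)^\chi-1}{(\beta/\bar\beta)^\chi+1}$$
sends $\Sigma$ conformally onto the unit disc and sends $\bar\beta$ to $0$.

By (2), every positive zero of $f$ is at most $\beta_*$. A zero $\beta\ge\beta_*/R$ therefore satisfies
$$-\log|\zeta(\beta)|\ge2(\beta/\bar\beta)^\chi\ge2\big((1+\eta)R\big)^{-\chi}.$$
By Jensen's formula, the sum of $-\log|\zeta|$ over all zeros is at most $\log(\sup|F|/F(\bar\beta))$. The number of zeros in question is thus at most
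$$\frac12\log\Big(\frac{3(1+2C')}\eta\Big)\cdot\big((1+\eta)R\big)^{\pi\Lambda/(2\pi-8\eta)}.$$
Choose $\eta$ so that the last factor is at most $R^{(1+\varepsilon)\Lambda/2}$ for all $R\ge1+\varepsilon$. Then increase $\gamma_0$ until the constant in front is at most $(1+\varepsilon)^{\varepsilon\Lambda/2}$. ∎

Every reversal requires a zero of $f$, so Theorems 1 and 2 together prove (1).

**Remark 2.** An MDP with $\gamma<\gamma_0$ can be given discount factor $\gamma_0$ by moving to an absorbing state of zero reward with probability $1-\gamma/\gamma_0$ at each step. This shifts $q_\beta$ by a constant and leaves $f$ and $\Delta$ unchanged. Hence, for every fixed $\gamma$ and $K$, the count $\Phi(\gamma,K,R)$ is bounded by a polynomial in $R$.

## VI. Examples

We now give two small examples that work at every discount factor. By Remark 2, when $\gamma$ is fixed, the product $\beta\Delta$ at the first reversal must be exponentially small in such examples. In the first one, the entire greedy policy repeatedly gains and loses optimality.

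**Theorem 3.** *For every $\gamma\in(0,1)$, $n\ge1$ and $N>0$, there are a two-action MDP with $n+3$ states and parameters $1<w_0<\dots<w_{2^n}<w^*$ such that the greedy policy for $(N,w_j)$ is optimal exactly when $j$ is even.*

*Proof:* Work with $K=2$ and the discount factor $\tilde\gamma$ of Lemma 2 for $p_0=1/2$. Use the states $o$ and $e$, the $n$ gates that produce $Z_n$, and the gate $s$ of $Z_n$.

By Lemma 6, the greedy policy on $I_\delta$ is optimal at every state other than $s$, and action 1 is uniquely optimal at $s$. By Lemma 5, $Z_n$ has sign $(-1)^j$ at the points (9), with $D=2^n$ and $\delta$ small. Lemma 2 completes the proof. ∎

The gates above use random transitions to cancel linear terms. Discounting can serve the same purpose, because waiting and then choosing differs from choosing and then waiting only at second order.

**Theorem 4.** *For every $\gamma\in(0,1)$ and $n\ge1$, there is a deterministic two-action MDP with $5n+4$ states in which, for $w=1$, the greedy action at one state passes between optimal and suboptimal at least $2^n$ times as $N$ increases.*

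*Proof:* All unspecified rewards are zero. Start with an absorbing state and two states $x_0,y_0$ whose actions lead to it. The actions at $x_0$ earn $1$ and $-1$. Both actions at $y_0$ earn $\log\cosh1$. Writing $z_l=u(x_l)-u(y_l)$, we have
$$z_0(\beta)=\log\cosh\beta-\beta\log\cosh1.$$
Thus $z_0(1)=0$ and $z_0'(1)=\tanh1-\log\cosh1>0$.

Given $x_l$ and $y_l$, add the following five states.

| State | Action 1 leads to | Action 2 leads to | Reward |
|---|---|---|---|
| $d_l$ | $x_l$ | $y_l$ | $0$ |
| $x_l'$ | $x_l$ | $x_l$ | $0$ |
| $y_l'$ | $y_l$ | $y_l$ | $0$ |
| $x_{l+1}$ | $d_l$ | $d_l$ | $-\epsilon_{l+1}$ |
| $y_{l+1}$ | $x_l'$ | $y_l'$ | $0$ |

With $\bar u=(u(x_l)+u(y_l))/2$, the smoothed Bellman equations give
$$u(x_{l+1})=(1+\gamma)\log2+\gamma^2\bar u+\gamma\log\cosh(\gamma z_l/2)-\epsilon_{l+1}\beta,$$
$$u(y_{l+1})=(1+\gamma)\log2+\gamma^2\bar u+\log\cosh(\gamma^2z_l/2).$$
Hence $z_{l+1}=\psi(z_l)-\epsilon_{l+1}\beta$, where now
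$$\psi(z)=\gamma\log\cosh\frac{\gamma z}2-\log\cosh\frac{\gamma^2z}2=\frac{\gamma^3(1-\gamma)}8z^2+O(z^4).$$
Choose $\epsilon_l=A_l\delta^{2^l}$ as in Lemma 5. For small $\delta$, the function $z_n$ changes sign at least $2^n$ times.

Finally, add a state whose two actions lead to $x_n$ and $y_n$. Its greedy action is determined by the sign of $z_n$. Since $V^*(x_n)-V^*(y_n)=-\epsilon_n<0$, exactly one of its actions is optimal. ∎

**Remark 3.** Apart from its absorbing state, this MDP is a layered acyclic graph. With the exact maximum and rewards affine in a parameter, the value of a state in such a graph has only $|S|^{O(\log|S|)}$ breakpoints [10]. Varying the smoothing parameter can therefore produce far more changes than varying the rewards linearly.

## VII. Conclusion

In this work, we have shown that the monotone error bound for G-SOVI does not extend to its greedy policy, and we have determined the extent of the failure. Within a factor $R$ of the threshold given by that bound, the worst-case number of reversals is $R^{(1/2+o(1))\Lambda}$.

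The examples concern the exact limit of the algorithm. They use finely tuned data, and their reversals occur in short parameter intervals with very small margins in the smoothed Q-values. We have not determined the count under random perturbations of the data, or the exact exponent when $\gamma$ is bounded away from $1$.
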